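# Systems of Regularized Nonconvex Variational Inequalities in Smooth Banach Spaces: Admissible Sets and Admissible Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cyclic system of set-valued regularized nonconvex variational inequalities of Salahuddin and Verma on a class of sets which we call *sunny prox-regular*. In any smooth Banach space the system is solvable on these sets, provided the data take their values near the set and satisfy a product contraction condition. A safeguarded iteration with mixed errors then converges strongly from every feasible start, under a condition on steps and errors that is also necessary for convergence for all such data. The class of sets cannot be enlarged: solvability for all constant data in a tube around the set, with a regularization coefficient below $1/2$, forces sunny prox-regularity. In uniformly smooth spaces we characterize these sets by almost nonexpansive retractions. If the space is also uniformly convex, we characterize them, with the exact radius, by their tangent cones.

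**Keywords:** Regularized nonconvex variational inequalities, prox-regular sets, sunny retractions, tangent cones, smooth Banach spaces, mixed errors.

**AMS Mathematics Subject Classification:** 49J40, 47H09, 47J25, 46B20

## 1 Introduction

Projection methods solve a variational inequality by turning it into a fixed point equation, so their scope depends on the geometry of the constraint set. In Hilbert spaces they extend from convex sets to uniformly prox-regular sets, whose theory goes back to Federer [8] and was developed by Poliquin, Rockafellar and Thibault [12]. Balooee, Cho and Kang [3] and Zhao, Shi and Chen [16] treated systems of regularized inequalities on such sets. Ansari, Balooee and Yao [1] corrected several earlier fixed point formulations.

In Banach spaces, Aoyama, Iiduka and Takahashi [2] studied accretive variational inequalities on convex sets. There the metric projection is replaced by the sunny nonexpansive retractions of Bruck [6] and Reich [13]. Bernard, Thibault and Zlateva [5] developed a Banach space theory of prox-regularity based on nearest points. In that theory the duality mapping acts on the normal vector, whereas in accretive inequalities it acts on the chord.

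Salahuddin and Verma [14] posed a cyclic accretive system on a nonconvex subset of a $q$-uniformly smooth space. Their Theorem 4.4 asserts that it is solvable and that a metric projection algorithm with mixed errors converges. Their hypothesis on the set is restrictive: it excludes even a round circle in $\ell_4$ (Example 4.5). The statement also needs an assumption that keeps the data near the set (Example 3.2), and its condition on the errors is insufficient for variable steps (Remark 4.10).

In this paper we add the missing assumption and a safeguard to the algorithm, and we determine the sets and errors for which the theorem holds.

* Theorem 4.7 gives existence and global convergence on every sunny prox-regular subset of a smooth Banach space. A condition on a product of constants replaces the separate contraction conditions of [14].
* Lemma 3.3 shows that sunny prox-regularity is necessary when the regularization coefficient is below $1/2$.
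* Theorems 4.2 and 4.3 describe these sets without reference to variational inequalities. The first, for uniformly smooth spaces, extends to finite radius Reich's theorem [13] that nonexpansive retracts are sunny nonexpansive retracts. The second extends the tangent cone criterion of [8, 12] to spaces that are uniformly smooth and uniformly convex.
* Theorem 4.8 shows that our condition on steps and errors is necessary if convergence is required for all admissible data.

To our knowledge, neither characterization was previously available for finite radius outside Hilbert spaces.

## 2 Preliminaries

Throughout, $X$ is a real smooth Banach space and $K\subseteq X$ is nonempty and closed. We write $d_K$ for the distance to $K$, put $\mathcal U(s)=\{p:d_K(p)<s\}$, and denote the Hausdorff distance by $\widehat{\mathcal D}$. We use the conventions $1/\infty=0$ and $1/0=\infty$.

The normalized duality mapping $J:X\to X^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. It is norm-to-weak\* continuous, and $J(tx)=tJx$ for real $t$. If $X$ is uniformly smooth, in particular if it is $q$-uniformly smooth, then $X$ is reflexive, $J$ is uniformly norm continuous on bounded sets, and
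$$\tfrac12\|x+v\|^2=\tfrac12\|x\|^2+\langle v,Jx\rangle+o(\|v\|)\qquad(v\to0),\tag{2.1}$$
uniformly for $x$ in bounded sets.

**Definition 2.1.** Let $\lambda\ge0$. A point $z\in K$ is a *$\lambda$-foot* of $p\in X$ in $K$ if
$$\langle p-z,J(y-z)\rangle\le\lambda\|y-z\|^2\qquad\forall y\in K.$$

**Lemma 2.2.** If $z$ is a $\lambda$-foot of $p$ and $z'$ is a $\lambda'$-foot of $p'$, then
$$(1-\lambda-\lambda')\|z-z'\|\le\|p-p'\|.\tag{2.2}$$
If $\lambda\le1/2$, then $\|p-z\|\le3d_K(p)$.

**Proof.** Test each inequality at the other foot and add. This gives
$$\|z-z'\|^2-\langle p-p',J(z-z')\rangle\le(\lambda+\lambda')\|z-z'\|^2,$$
and (2.2) follows. Every $y\in K$ is a $0$-foot of itself. So for $\lambda\le1/2$ we get $\|z-y\|\le2\|p-y\|$, and hence $\|p-z\|\le3\|p-y\|$. □

**Definition 2.3.** For $r\in(0,\infty]$ and $z\in K$, define the closed cone
$$\mathcal N_r(z)=\Big\{\nu\in X:\ \langle\nu,J(y-z)\rangle\le\frac{\|\nu\|}{2r}\|y-z\|^2\ \ \forall y\in K\Big\}.$$
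Let
$$\mathcal W=\{z+\nu:\ z\in K,\ \nu\in\mathcal N_r(z),\ \|\nu\|<r\}.$$
For $0\le s<r$, let $\mathcal W(s)$ be the subset obtained by requiring $\|\nu\|\le s$. We call $K$ *sunny $r$-prox-regular* if $\mathcal W$ is a neighbourhood of $K$.

**Proposition 2.4.** Let $K$ be sunny $r$-prox-regular.

(a) The representation $p=z+\nu$ of a point of $\mathcal W$ is unique. The mapping $\Pi p=z$ is a continuous retraction of $\mathcal W$ onto $K$, and $\|p-\Pi p\|\le3d_K(p)$.

(b) For $s<r$, the set $\mathcal W(s)$ is closed and $\Pi$ is $(1-s/r)^{-1}$-Lipschitz on it.

(c) For $s<s'<r$ we have $\mathcal W(s)\subseteq\operatorname{int}\mathcal W(s')$. Moreover $\mathcal U(r/3)\subseteq\mathcal W$.

(d) A vector $\nu$ belongs to $\mathcal N_r(z)$ if and only if $z$ is a $\lambda$-foot of $z+\nu$ for some $\lambda\ge0$. In particular $\mathcal N_r(z)$ is convex.

**Proof.** (a) The point $z$ is a $\lambda$-foot of $p$ with $\lambda=\|\nu\|/(2r)<1/2$. Lemma 2.2 gives uniqueness and the bound. It also gives $(\frac12-\lambda)\|\Pi p-\Pi p'\|\le\|p-p'\|$ for all $p'\in\mathcal W$, so $\Pi$ is continuous at $p$.

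(b) The Lipschitz bound follows from (2.2). If $p_n\in\mathcal W(s)$ and $p_n\to p$, then $\Pi p_n$ converges to some $z\in K$. Passing to the limit gives $p-z\in\mathcal N_r(z)$ and $\|p-z\|\le s$.

(c) Let $p_0=z_0+\nu_0\in\mathcal W(s)$. Fix $t\in(0,1)$ so small that $x_0=z_0+t\nu_0\in\operatorname{int}\mathcal W$. Then $\Pi x_0=z_0$ and $\|x_0-z_0\|<ts'$. By continuity of $\Pi$, some closed ball of radius $\rho>0$ about $x_0$ lies in $\mathcal W(ts')$.

Let $\|p-p_0\|\le(1-s'/r)\rho$. On the complete metric space $\{z\in K:\|z-z_0\|\le\rho\}$ define $Sz=\Pi((1-t)z+tp)$. The argument of $\Pi$ lies in the ball just chosen. By (b), $S$ has Lipschitz constant at most $(1-t)/(1-ts'/r)<1$, and
$$\|Sz-z_0\|\le\frac{(1-t)\rho+t(1-s'/r)\rho}{1-ts'/r}=\rho .$$
So $S$ has a fixed point $z$. It satisfies $t(p-z)\in\mathcal N_r(z)$ and $t\|p-z\|\le ts'$. Hence $p\in\mathcal W(s')$, which proves the first assertion. In particular $\mathcal W$ is open.

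Now let $y\in K$ and $\|p-y\|<r/3$. By (a), the segment $[y,p]$ has the same intersection with the open set $\mathcal W$ as with the closed set $\mathcal W(3\|p-y\|)$. This intersection contains $y$, so it is the whole segment.

(d) Let $z$ be a $\lambda$-foot of $z+\nu$. For small $t>0$ we have $z+t\nu\in\mathcal W$ and $t\lambda<1/2$. Since $z$ is a $t\lambda$-foot of $z+t\nu$, (2.2) gives $\Pi(z+t\nu)=z$. Thus $\nu\in\mathcal N_r(z)$. The converse is immediate. Convexity follows because the condition in (d) is preserved under sums. □

**Remark 2.5.** The sets used in [14, Definition 2.4 and Proposition 2.6(a)] have nearest points to all points of $\mathcal U(r)$, and all their metric proximal normals at $z$ lie in $\mathcal N_r(z)$. They are therefore sunny $r$-prox-regular. For them, $\Pi$ is the metric projection and $\mathcal W(s)=\{d_K\le s\}$. This covers all uniformly $r$-prox-regular subsets of Hilbert spaces [12].

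A retraction $R:X\to K$ is sunny and nonexpansive exactly when $Rp$ is a $0$-foot of $p$ for every $p$ [6]. Hence the case $r=\infty$ gives precisely the sunny nonexpansive retracts of $X$.

**Definition 2.6.** The *tangent cone* $\operatorname{Tan}(z)$ at $z\in K$ is the closed cone of all limits of sequences $(y_k-z)/t_k$ with $y_k\in K$ and $t_k\downarrow0$. We put
$$\operatorname{Tan}(z)^\sharp=\{\nu\in X:\ \langle\nu,Jw\rangle\le0\ \ \forall w\in\operatorname{Tan}(z)\}.$$

Testing Definition 2.1 at $y_k$ and dividing by $t_k$ shows that
$$z\text{ is a }\lambda\text{-foot of }z+\nu\ \Longrightarrow\ \nu\in\operatorname{Tan}(z)^\sharp.\tag{2.3}$$

For a sequence $w=\{w^n\}$ in a normed space, write $V_k^n(w)=\sum_{l=k}^{n-1}\|w^{l+1}-w^l\|$. We say that $w$ has *finite variation* if $V_0^\infty(w)<\infty$.

**Lemma 2.7.** Let $w^{n+1}=(1-\alpha_n)w^n+\alpha_nF^n$ with $\alpha_n\in[0,1]$. Then
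$$V_k^n(w)\le\|F^k-w^k\|+V_k^n(F).$$
If $\sum\alpha_n=\infty$ and $F^n\to F^*$, then $w^n\to F^*$.

**Proof.** Put $a_l=\|F^l-w^l\|$. Then $\|w^{l+1}-w^l\|=\alpha_la_l$ and
$$a_{l+1}\le a_l-\alpha_la_l+\|F^{l+1}-F^l\|.$$
Summation gives the first claim. The second follows from
$$\|w^n-F^*\|\le\|w^k-F^*\|\prod_{l=k}^{n-1}(1-\alpha_l)+\sup_{l\ge k}\|F^l-F^*\|.\qquad□$$

## 3 System of Nonlinear Regularized Nonconvex Variational Inequalities

The index $i=1,\dots,N$ is read modulo $N$. Let $g_i,h_i:X\to X$, $Q_i:X\times X\to X$ and $\eta_i>0$. Let $T_i$ map $X\times X$ to the nonempty closed subsets of $X$. A pair $(x,u)\in X^N\times X^N$ is *feasible* if $h_i(x_i)\in K$ and $u_i\in T_i(x_{i+1},x_i)$ for all $i$.

Given $\lambda\ge0$, we seek a feasible pair such that, for all $i$ and all $y\in K$,
$$\big\langle\eta_iQ_i(x_{i+1},u_i)+h_i(x_i)-g_i(x_{i+1}),\,J(y-h_i(x_i))\big\rangle+\lambda\|y-h_i(x_i)\|^2\ge0.\tag{3.1}$$
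The generalized duality mapping is $J_qx=\|x\|^{q-2}Jx$ for $x\neq0$. So replacing $J$ by $J_q$ and the exponent $2$ by $q$ does not change the problem. For $\lambda=1/(2r)$ it is the system of [14], tested on all of $K$. A solution for one value of $\lambda$ is a solution for every larger value.

Put
$$f_i(x,u)=g_i(x)-\eta_iQ_i(x,u)\qquad(x,u\in X).$$
Then (3.1) says that $h_i(x_i)$ is a $\lambda$-foot of $f_i(x_{i+1},u_i)$. Every mapping $f_i$ arises in this way with $g_i=I$ and $\eta_i=1$.

From now on, when $r=\infty$ we read $\mathcal W(r')$ and $\mathcal W(s)$ as $X$, and $r'/r$ and $s/r$ as $0$.

**Lemma 3.1.** Let $K$ be sunny $r$-prox-regular, $0<r'<r$ and $r'/(2r)\le\lambda\le1/2$. A feasible pair with $f_i(x_{i+1},u_i)\in\mathcal W(r')$ for all $i$ solves (3.1) if and only if
$$h_i(x_i)=\Pi f_i(x_{i+1},u_i)\qquad(i=1,\dots,N).\tag{3.2}$$

**Proof.** For $p\in\mathcal W(r')$, the point $\Pi p$ is an $r'/(2r)$-foot of $p$, and hence a $\lambda$-foot. Since $\lambda+r'/(2r)<1$, (2.2) shows that it is the only one. □

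**Example 3.2.** Let $X=\mathbb R$, $K=\{-2,2\}$, $r=2$ and $N=1$. Take $g_1=h_1=I$, $\eta_1=1$, $T_1\equiv\{0\}$ and $Q_1(x,u)=x-\frac12$, so that $f_1\equiv\frac12$.

The hypotheses of [14, Theorem 4.4] hold with $q=2$, since both radicals occurring there vanish and $\varrho_1\xi_1$ may be taken arbitrarily small. However, $x=2$ solves (3.1) only for $\lambda\ge3/8$, and $x=-2$ only for $\lambda\ge5/8$. There is no solution for $\lambda=1/(2r)=1/4$.

Thus the distance from the values of $f_i$ to $K$ has to be restricted. Here $f_1\in\mathcal W(3/2)$, so the coefficient $r'/(2r)$ in Lemma 3.1 cannot be lowered.

By the *constant system at $p$* we mean (3.1) with $h_i=I$, $T_i\equiv\{0\}$ and $f_i\equiv p$. It is solvable exactly when $p$ has a $\lambda$-foot.

**Lemma 3.3.** Let $0\le\lambda<1/2$ and $0<s<\infty$. If the constant system at every $p\in\mathcal U(s)$ is solvable, then $K$ is sunny $r$-prox-regular with $r=s/(2\lambda)$.

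**Proof.** The case $\lambda=0$ is immediate, so let $\lambda>0$. Take $p\in\mathcal U(s/3)$, let $z$ be a $\lambda$-foot of $p$, and put $\nu=p-z$. By Lemma 2.2, $\|\nu\|<s<r$. It remains to show that $\nu\in\mathcal N_r(z)$, and we may assume $\nu\ne0$.

The set of $t\ge0$ for which $z$ is a $\lambda$-foot of $z+t\nu$ is a closed interval containing $[0,1]$. Suppose that it has a right endpoint $t^*<s/\|\nu\|$. Choose $t>t^*$ with $t\|\nu\|<s$ and $\lambda+\lambda t/t^*<1$.

By hypothesis, $z+t\nu$ has a $\lambda$-foot $z'$. Also $z$ is a $(\lambda t/t^*)$-foot of this point. Then (2.2) gives $z'=z$, contradicting $t>t^*$. So the interval contains $s/\|\nu\|$, which means that $\nu\in\mathcal N_r(z)$. □

The restriction $\lambda<1/2$ is needed. In a Hilbert space every nearest point is a $\frac12$-foot, whatever the shape of $K$.

## 4 Main results

We first produce feet from a pointwise infinitesimal condition, without compactness, convexity or a continuous retraction. The choice of steps follows the construction of approximate solutions in viability theory; see Martin [10]. Averaging with the steps as weights is familiar from ergodic methods for monotone inequalities; see Bruck [7]. Since $K$ is not convex, we keep the averages as measures and show that they concentrate at one point.

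**Lemma 4.1.** Let $X$ be uniformly smooth and $c\ge0$. Suppose that for all $z\in K$ and $v\in X$ there are $t_k\downarrow0$ and $z_k'\in K$ with $\|z'_k-z\|\le2t_k\|v\|$ and
$$\tfrac12\|z_k'-y\|^2\le\tfrac12\|z-y\|^2+t_k\big(\langle v,J(z-y)\rangle+c\|v\|\,\|z-y\|^2\big)+o(t_k),\tag{4.1}$$
uniformly for $y$ in bounded subsets of $K$. Then for every $p$ with $16c\,d_K(p)<1$ there is $z^*\in K$ such that $c\|p-z^*\|\le1/4$ and $z^*$ is a $c\|p-z^*\|$-foot of $p$.

**Proof.** We may assume $p\notin K$. Choose $z_0\in K$ such that $d=\|p-z_0\|$ satisfies $16cd\le1$. Put
$$B=\{z\in K:\|z-z_0\|\le3d\},\qquad G(z,y)=\langle p-z,J(z-y)\rangle+c\|p-z\|\,\|z-y\|^2 .$$
On $B$ we have $\|p-z\|\le4d$ and $c\|p-z\|\le1/4$. Therefore
$$G(z,y)+G(y,z)\le-\tfrac12\|z-y\|^2\qquad(z,y\in B).\tag{4.2}$$
We must find $z^*\in B$ with $G(z^*,y)\ge0$ for all $y\in K$.

*Step 1: moves.* Fix $0<\varepsilon<d^2$ and let $B_\varepsilon=\{y\in K:\|y-z_0\|\le3d+1/\varepsilon\}$. Call $(t,z')\in(0,\frac19]\times K$ a *move from* $z\in B$ if $\|z'-z\|\le9dt$ and
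$$\tfrac12\|z'-y\|^2\le\tfrac12\|z-y\|^2+t\,(G(z,y)+\varepsilon)\qquad\forall y\in B_\varepsilon.\tag{4.3}$$

Let $\bar z\in B$. The hypothesis with $v=p-\bar z$ gives a pair satisfying these conditions at $\bar z$ with $8d$ and $\varepsilon/2$ in place of $9d$ and $\varepsilon$. The function $G$ and the squared norm are uniformly continuous on bounded sets. Hence the same pair is a move from every point of $B$ sufficiently close to $\bar z$.

Every move ends in $B$. This is clear if $a=\|z-z_0\|\le2d$, because $\|z'-z\|\le d$. If $a>2d$, then
$$G(z,z_0)\le da-\tfrac34a^2\le-d^2,$$
and (4.3) with $y=z_0$ gives $\|z'-z_0\|\le a$.

*Step 2: averaging.* Starting at $z_0$, choose successively a move $(t_n,z_{n+1})$ from $z_n$ such that $t_n$ is at least half the supremum of $t$ over all moves from $z_n$.

Then $\sum t_n=\infty$. Otherwise $z_n$ would converge to some $\bar z\in B$. By Step 1, $t_n$ would then be bounded away from zero, a contradiction.

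Summing (4.3), we obtain
$$\sum_{l<n}t_l\,(G(z_l,y)+\varepsilon)\ge-\tfrac12\|z_0-y\|^2\qquad(y\in B_\varepsilon).$$
Divide by $\sum_{l<n}t_l$ and take $n$ large. Since $B_\varepsilon$ is bounded, this gives a finitely supported probability measure $\mu_\varepsilon$ on $B$ with
$$\int G(z,y)\,d\mu_\varepsilon(z)\ge-2\varepsilon\qquad\forall y\in B_\varepsilon.\tag{4.4}$$

*Step 3: concentration.* Let $0<\varepsilon,\delta<d^2$. Integrate (4.4) against $\mu_\delta$, do the same with $\varepsilon$ and $\delta$ exchanged, and add. By (4.2),
$$\iint\|z-y\|^2\,d\mu_\varepsilon(z)\,d\mu_\delta(y)\le4(\varepsilon+\delta).$$
Let $b_\delta\in X$ be the barycentre of $\mu_\delta$. Jensen's inequality gives
$$\|b_\varepsilon-b_\delta\|^2\le\int\|z-b_\delta\|^2\,d\mu_\varepsilon(z)\le4(\varepsilon+\delta).$$
So $b_\delta$ converges to some $z^*$ as $\delta\downarrow0$, and $\int\|z-z^*\|^2d\mu_\varepsilon(z)\le4\varepsilon$. The measures are supported in the closed set $B$, so $z^*\in B$.

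Fix $y\in K$. Then $y\in B_\varepsilon$ for small $\varepsilon$, and $G(\cdot,y)$ is bounded and continuous on $B$. Letting $\varepsilon\downarrow0$ in (4.4) yields $G(z^*,y)\ge0$. □

**Theorem 4.2.** For a nonempty closed subset $K$ of a uniformly smooth Banach space, the following are equivalent.

(a) $K$ is sunny $r$-prox-regular for some $r\in(0,\infty]$.

(b) For some $\lambda\in[0,1/2)$ and $s>0$, the constant system at every $p\in\mathcal U(s)$ is solvable.

(c) There are $c\ge0$, $s_0>0$ and a retraction of $\mathcal U(s_0)$ onto $K$ that is $(1+cs)$-Lipschitz on $\mathcal U(s)$ for every $s\in(0,s_0)$.

(d) There are $c\ge0$ and $s_0>0$ such that for each $x\in\mathcal U(s_0)$ some $x'\in K$ satisfies
$$\|x'-y\|\le(1+c\,d_K(x))\,\|x-y\|\qquad\forall y\in K.$$

Moreover, (d) implies (a) with $r=1/(2c)$.

**Proof.** Assume (a). By Proposition 2.4, $\mathcal U(s)\subseteq\mathcal W(3s)$ for $s<r/6$. On $\mathcal U(s)$ the retraction $\Pi$ therefore produces $\frac14$-feet, and its Lipschitz constant is at most $(1-3s/r)^{-1}\le1+6s/r$. This proves (b) and (c).

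Lemma 3.3 shows that (b) implies (a). To deduce (d) from (c), let $x'$ be the image of $x$ under the retraction and let $s\downarrow d_K(x)$.

Assume (d), and let $z\in K$ and $v\in X$. For small $t>0$, apply (d) to $x=z+tv$. Since $d_K(x)\le t\|v\|$, we get
$$\|x'-y\|\le(1+ct\|v\|)\,\|z-y+tv\|\qquad\forall y\in K.$$
The choice $y=z$ gives $\|x'-z\|\le2t\|v\|$ for small $t$. Squaring and using (2.1) gives (4.1).

Put $r=1/(2c)$. By Lemma 4.1, every $p\in\mathcal U(r/8)$ has the form $z^*+\nu$ with $\nu\in\mathcal N_r(z^*)$ and $\|\nu\|<r$. This is (a). □

For $c=0$, the implication (c)⇒(a) is due to Reich [13], and sets with property (d) were studied by Beauzamy [4].

**Theorem 4.3.** Let $X$ be uniformly smooth and $r\in(0,\infty]$. Consider the following conditions.

(T1) For every $z\in K$ there is a nonexpansive retraction of $X$ onto $\operatorname{Tan}(z)$.

(T2) For all $y,z\in K$,
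$$\operatorname{dist}\big(J(y-z),\ \overline{\operatorname{co}}\,J(\operatorname{Tan}(z))\big)\le\frac{1}{2r}\|y-z\|^2 .$$

If (T1) and (T2) hold, then $K$ is sunny $r$-prox-regular. If $X$ is also uniformly convex, the converse holds with the same $r$.

**Proof.** The set $C=\overline{\operatorname{co}}\,J(\operatorname{Tan}(z))$ is a closed convex cone in $X^*$. By reflexivity and the Hahn–Banach theorem,
$$\operatorname{dist}(\varphi,C)=\sup\{\langle\nu,\varphi\rangle:\ \nu\in\operatorname{Tan}(z)^\sharp,\ \|\nu\|\le1\}\qquad(\varphi\in X^*).$$
Hence (T2) is equivalent to
$$\operatorname{Tan}(z)^\sharp\subseteq\mathcal N_r(z)\qquad\forall z\in K.\tag{4.5}$$

*Sufficiency.* We verify the hypothesis of Lemma 4.1 with $c=1/r$. It is trivial for $v=0$, so let $z\in K$ and $v\ne0$.

By (T1), the closed set $\operatorname{Tan}(z)$ satisfies Theorem 4.2(d) with constant $0$. It is thus sunny $\infty$-prox-regular. By Proposition 2.4(c), there is $\tau\in\operatorname{Tan}(z)$ with
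$$\langle v-\tau,J(w-\tau)\rangle\le0\qquad\forall w\in\operatorname{Tan}(z).\tag{4.6}$$
Taking $w=0$ gives
$$\|\tau\|^2\le\langle v,J\tau\rangle.\tag{4.7}$$
So $\|\tau\|\le\|v\|$, and $\nu=v-\tau$ satisfies $\|\nu\|\le2\|v\|$.

Replace $w$ by $aw$ in (4.6), divide by $a$, and let $a\to\infty$. This gives $\nu\in\operatorname{Tan}(z)^\sharp$, and hence $\nu\in\mathcal N_r(z)$ by (4.5). Consequently, for $y\in K$,
$$\langle\tau,J(z-y)\rangle=\langle v,J(z-y)\rangle+\langle\nu,J(y-z)\rangle\le\langle v,J(z-y)\rangle+\frac{\|v\|}{r}\|z-y\|^2 .$$
Choose $t_k\downarrow0$ and $z_k'\in K$ with $(z_k'-z)/t_k\to\tau$. For large $k$ we have $\|z_k'-z\|\le2t_k\|v\|$. The last inequality and (2.1) give (4.1).

By Lemma 4.1, every $p\in\mathcal U(r/16)$ has a $\frac14$-foot $z^*$ with $\|p-z^*\|<r$. By (2.3) and (4.5), $p-z^*\in\mathcal N_r(z^*)$. So $K$ is sunny $r$-prox-regular.

*Necessity.* Let $X$ also be uniformly convex, and let $K$ be sunny $r$-prox-regular. Fix $z\in K$ and $v\in X$. Let $\nu$ be the unique point of the closed convex cone $\mathcal N_r(z)$ nearest to $v$, and put $\tau=v-\nu$. For small $t>0$ define
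$$z_t=\Pi(z+tv),\qquad\tau_t=(z_t-z)/t,\qquad\nu_t=v-\tau_t .$$
Then $z_t\to z$, $\nu_t\in\mathcal N_r(z_t)$ and $\|\nu_t\|\le3\|v\|$.

Apply (2.2) to the points $z+tv$ and $z+t\nu$. Their feet $z_t$ and $z$ have coefficients $O(t)$, so
$$\limsup_{t\downarrow0}\|\tau_t\|\le\|\tau\|.\tag{4.8}$$
Let $\bar\nu$ be a weak limit of $\nu_t$ along a sequence $t\downarrow0$. Since $J$ is norm continuous, we may pass to the limit in
$$\langle\nu_t,J(y-z_t)\rangle\le\frac{3\|v\|}{2r}\|y-z_t\|^2\qquad(y\in K).\tag{4.9}$$
Proposition 2.4(d) gives $\bar\nu\in\mathcal N_r(z)$. By (4.8), $\|v-\bar\nu\|\le\|v-\nu\|$, so $\bar\nu=\nu$. Thus $\tau_t\to\tau$ weakly. By (4.8) and uniform convexity the convergence is strong. In particular $\tau\in\operatorname{Tan}(z)$.

Let $w=\lim(y_k-z)/t_k\in\operatorname{Tan}(z)$. Use (4.9) with $t=t_k$ and $y=y_k$, divide by $t_k$, and let $k\to\infty$. This proves (4.6), so $\tau$ is a $0$-foot of $v$ in $\operatorname{Tan}(z)$. By Lemma 2.2, the mapping $v\mapsto\tau$ is a nonexpansive retraction onto $\operatorname{Tan}(z)$. This is (T1).

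Finally, if $v\in\operatorname{Tan}(z)^\sharp$, then (4.7) gives $\tau=0$. Hence $v=\nu\in\mathcal N_r(z)$, which is (4.5). □

**Corollary 4.4.** Let $X$ be $2$-uniformly smooth and uniformly convex. Let $K$ be a compact embedded $C^2$ submanifold without boundary, of finite dimension $k\ge1$. Then $K$ is sunny $r$-prox-regular for some $r$ if and only if each tangent space is the range of a linear projection of norm one. This is always the case when $k=1$.

**Proof.** Taylor's formula and compactness give a constant $C$ with $\operatorname{dist}(y-z,\operatorname{Tan}(z))\le C\|y-z\|^2$ for $y,z\in K$. In a $2$-uniformly smooth space $J$ is Lipschitz [15], so (T2) holds for some $r$. Norm-one projections give (T1).

Conversely, let $K$ be sunny $r$-prox-regular. On the subspace $\operatorname{Tan}(z)$, condition (4.6) reads $\langle v-\tau,Jw\rangle=0$ for all $w\in\operatorname{Tan}(z)$. This condition is linear in $(v,\tau)$ and determines $\tau$. So the nonexpansive retraction $v\mapsto\tau$ is linear.

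The case $k=1$ follows from the Hahn–Banach theorem. □

A closed subspace of $L_p$ is the range of a norm-one projection exactly when it is isometric to an $L_p$-space [9]. So in $L_p$, $2\le p<\infty$, the criterion is that all tangent spaces be isometric to $\ell_p^k$.

**Example 4.5.** Let $X=\ell_4$ and $K=\{(a,b,0,\dots):a^2+b^2=1\}$. By Corollary 4.4, $K$ is sunny $r$-prox-regular for some $r$. It is not contractible, so it is not a nonexpansive retract of $X$.

It also violates [14, Definition 2.4] for every $r$. Take $z=(a,b,0,\dots)\in K$ with $0<a<b$, and let $\zeta=(a^{1/3},b^{1/3},0,\dots)$. Then $J\zeta$ is a positive multiple of $z$, so $\langle z-y,J\zeta\rangle\ge0$ for $y\in K$. Hence $\|z+\zeta-y\|\ge\|\zeta\|$, and $\zeta$ is a metric proximal normal at $z$.

For the tangent vector $w=(b,-a,0,\dots)$, the number $\langle\zeta,Jw\rangle$ is a positive multiple of $a^{1/3}b^3-a^3b^{1/3}>0$. By (2.3), $\zeta$ belongs to no $\mathcal N_r(z)$.

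We now solve the full system through (3.2). The next algorithm is that of [14], with $\Pi$ in place of the metric projection and with one safeguard. The safeguard is needed because averages and errors can carry an iterate out of the domain of $\Pi$.

**Algorithm 4.6.** Let $K$ be sunny $r$-prox-regular and $0<s<r$. Let $\alpha_n\in[0,1]$, and let $e^n,\tilde e^n\in X^N$ be errors. Start from any feasible $(x^0,u^0)$ and any $p^0\in X^N$. For $n\ge0$ put
$$p_i^{n+1}=(1-\alpha_n)p_i^n+\alpha_n\big(f_i(x^n_{i+1},u_i^n)+e_i^n\big)+\tilde e_i^n .$$
If $p^{n+1}\in\mathcal W(s)^N$, choose $x^{n+1}$ with $h_i(x_i^{n+1})=\Pi p_i^{n+1}$. Then, following Nadler [11], choose $u_i^{n+1}\in T_i(x_{i+1}^{n+1},x_i^{n+1})$ with
$$\|u_i^{n+1}-u_i^n\|\le\Big(1+\frac1{n+1}\Big)\widehat{\mathcal D}\big(T_i(x^{n+1}_{i+1},x^{n+1}_i),T_i(x^n_{i+1},x^n_i)\big).$$
If $p^{n+1}\notin\mathcal W(s)^N$, keep $(x^{n+1},u^{n+1})=(x^n,u^n)$.

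Define the *accumulated error* by
$$E^0=0,\qquad E^{n+1}=(1-\alpha_n)E^n+\alpha_ne^n+\tilde e^n .$$
Our condition on steps and errors is
$$\sum_n\alpha_n=\infty,\qquad E^n\to0,\qquad\sum_n\|E^{n+1}-E^n\|<\infty.\tag{4.10}$$

**Theorem 4.7.** Let $K$ be a sunny $r$-prox-regular subset of a smooth Banach space $X$, and let $0<r'<r$. Suppose that for each $i$ there are $\beta_i>0$ and $\ell_i,m_i,\xi_i,\xi_i'\ge0$ such that:

(i) $h_i$ is continuous, $K\subseteq h_i(X)$, and $\|h_i(x)-h_i(x')\|\ge\beta_i\|x-x'\|$;

(ii) $\|f_i(x,u)-f_i(x',u')\|\le\ell_i\|x-x'\|+m_i\|u-u'\|$;

(iii) $\widehat{\mathcal D}(T_i(x,y),T_i(x',y'))\le\xi_i\|x-x'\|+\xi_i'\|y-y'\|$;

(iv) $f_i(x_{i+1},u_i)\in\mathcal W(r')$ for every feasible $(x,u)$.

Suppose also that
$$\prod_{i=1}^N(\ell_i+m_i\xi_i)<\prod_{i=1}^N\Big(\big(1-\tfrac{r'}{r}\big)\beta_i-m_i\xi_i'\Big),\tag{4.11}$$
with all factors on the right positive. Then (3.1) has a solution for $\lambda=r'/(2r)$, and hence for $\lambda=1/(2r)$ if $r'\le1$.

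Let $s\in(r',r)$ be any number for which (4.11) and the positivity of the factors persist with $s$ in place of $r'$. If (4.10) holds, then every sequence $(x^n,u^n)$ generated by Algorithm 4.6 converges strongly to such a solution.

**Proof.** Such numbers $s$ exist by continuity. Feasible pairs exist and the algorithm is well defined by (i) and (iii). Condition (4.10) holds for $\alpha_n=1$ and zero errors. It therefore suffices to prove the convergence assertion.

*Step 1: a norm.* Put
$$b_i=\ell_i+m_i\xi_i,\qquad\gamma_i=(1-s/r)\beta_i-m_i\xi_i'.$$
Choose $b_i'>b_i$ with $\prod b_i'=\prod\gamma_i$. The cyclic equations $\omega_i\gamma_i=\omega_{i-1}b_{i-1}'$ then have a positive solution. Hence there is $\theta\in(0,1)$ with
$$\omega_{i-1}b_{i-1}+\omega_im_i\xi_i'\le\theta\,\omega_i(1-s/r)\beta_i\qquad(i=1,\dots,N).\tag{4.12}$$
We give $X^N$ the norm $\|p\|=\sum_i\omega_i\|p_i\|$.

Put $F_i^n=f_i(x_{i+1}^n,u_i^n)$ and $w^n=p^n-E^n$. Then
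$$w^{n+1}=(1-\alpha_n)w^n+\alpha_nF^n.$$
Every pair $(x^n,u^n)$ is feasible, so $F^n\in\mathcal W(r')^N$ by (iv).

*Step 2: active indices.* Call $n\ge1$ *active* if $p^n\in\mathcal W(s)^N$. There are infinitely many active indices. Otherwise $F^n$ would eventually equal a fixed $F^*\in\mathcal W(r')^N$, and Lemma 2.7 would give $p^n\to F^*$. By Proposition 2.4(c), all large $n$ would then be active, a contradiction.

Let $k<n$ be consecutive active indices. Then $(x^{n-1},u^{n-1})=(x^k,u^k)$. Put $\delta_i=\|x_i^n-x_i^k\|$. From (i), (iii) and Proposition 2.4(b),
$$(1-s/r)\beta_i\delta_i\le\|p_i^n-p_i^k\|,\qquad\|u_i^n-u_i^k\|\le(1+\tfrac1n)(\xi_i\delta_{i+1}+\xi_i'\delta_i).\tag{4.13}$$
By (ii),
$$\|F_i^n-F_i^k\|\le(1+\tfrac1n)(b_i\delta_{i+1}+m_i\xi_i'\delta_i).$$
Multiply by $\omega_i$, sum over $i$, and use (4.12) and (4.13). We obtain
$$\|F^n-F^k\|\le(1+\tfrac1n)\,\theta\,\|p^n-p^k\|.\tag{4.14}$$

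*Step 3: finite variation.* Fix an active $k$ so large that $\Theta=(1+1/k)\theta<1$. The sequence $F$ changes only at active indices. So (4.14) and the triangle inequality give
$$V_k^n(F)\le\Theta\,V_k^n(p)\qquad\text{for all }n>k.$$
By Lemma 2.7,
$$V_k^n(p)\le V_k^n(w)+V_k^n(E)\le\|F^k-w^k\|+\Theta V_k^n(p)+V_0^\infty(E).$$
Since $\Theta<1$, the sequence $p$ has finite variation, and so does $F$.

*Step 4: the limit.* Let $p^*=\lim F^n$. It lies in the closed set $\mathcal W(r')^N$. Lemma 2.7 and $E^n\to0$ give $p^n\to p^*$, so all large $n$ are active. By (4.13), the sequences $x^n$ and $u^n$ have finite variation. Let $x^*$ and $u^*$ be their limits.

By continuity, $h_i(x_i^*)=\Pi p_i^*$ and $p_i^*=f_i(x_{i+1}^*,u_i^*)$. By (iii),
$$\operatorname{dist}\big(u_i^*,T_i(x^*_{i+1},x_i^*)\big)\le\|u_i^*-u_i^n\|+\xi_i\|x_{i+1}^n-x_{i+1}^*\|+\xi_i'\|x_i^n-x_i^*\|\to0 .$$
The values of $T_i$ are closed, so $(x^*,u^*)$ is feasible. It satisfies (3.2), and Lemma 3.1 completes the proof. □

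Hypothesis (iv) is void when $r=\infty$. By Proposition 2.4, it holds if the values in question lie within distance $r'/3$ of $K$. For the sets of [14], distance $r'$ is enough.

**Theorem 4.8.** Let $K=X\ne\{0\}$ and $r=\infty$, and fix $N$, $\{\alpha_n\}$, $\{e^n\}$ and $\{\tilde e^n\}$. Suppose that, for all data satisfying (i)–(iii) and (4.11), every sequence $x^n$ generated by Algorithm 4.6 converges to the $x$-component of a solution of (3.1). Then (4.10) holds.

**Proof.** Take $h_i=I$, $f_i(x,u)=u$ and $x^0=p^0$. Then $x^n=p^n$ for all $n$, and a feasible pair is a solution exactly when $x=u$. We use three choices of $T_i$. Each has $\xi_i\le1/2$ and $\xi_i'=0$, so (4.11) holds.

First let $T_i(x,y)=\{x/2\}$. The only solution is $0$. Two runs whose starting points differ by $(v,\dots,v)\neq0$ differ at time $n$ by $\prod_{l<n}(1-\alpha_l/2)\,(v,\dots,v)$. Both tend to $0$, so $\sum\alpha_n=\infty$.

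Next let $T_i\equiv\{0\}$ and $p^0=0$. The only solution is $0$ and $x^n=E^n$. So $E^n\to0$.

Finally, suppose that some component $\{E_{j+1}^n\}$ has infinite variation. Put $M=\sup_{i,n}\|E_i^n\|$, and let $T_i(x,y)$ be the closed ball with centre $x/2$ and radius $2+M$. Then
$$\widehat{\mathcal D}(T_i(x,y),T_i(x',y'))=\tfrac12\|x-x'\|.$$

Fix a unit vector $v$ and start from $x^0=p^0=u^0=0$. Keep $u_i^n=0$ for $i\ne j$. We move $u_j^n$ along the segment $[-v,v]$ towards a *target*, which is $v$ at first. At each step it advances by $\frac12\|x_{j+1}^{n+1}-x_{j+1}^n\|$, or stops at the target if that is closer. Whenever $x_j^n$ is at distance less than $1/2$ from the target, the target changes sign.

The components of $w^n=x^n-E^n$ stay in $[-v,v]$, so $\|x_i^n\|\le1+M$. Hence $u_i^n\in T_i(x_{i+1}^n,x_i^n)$, and this is a run of Algorithm 4.6.

Suppose the target changes only finitely often. Then $u_j^n$ is eventually monotone on the segment, so $u$ has finite variation. By Lemma 2.7, so does $w$. Therefore $x_{j+1}=w_{j+1}+E_{j+1}$ has infinite variation, and $u_j^n$ reaches the last target after finitely many steps. By Lemma 2.7 and $E^n\to0$, the sequence $x_j^n$ tends to that target. This forces one more change, a contradiction.

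So the target changes infinitely often, and $x_j^n$ diverges. This contradicts the hypothesis. □

**Remark 4.9.** We compare Theorem 4.7 with [14, Theorem 4.4]. The sets of [14] are covered by Remark 2.5, and Example 4.5 shows that our class is strictly larger.

The operator hypotheses of [14] are used in its proof to obtain (i)–(iii). In the notation of that paper, $\ell_i$ is the radical in [14, (4.11)], $m_i=\eta_i\varrho_i$, $\xi_i'=0$, and $1-\pi_i$ takes the place of our $\beta_i$. After restoring the factor $\eta_i$ omitted in [14, (4.17)], that proof requires
$$\ell_i+m_i\xi_i<(1-r'/r)(1-\pi_{i+1})\qquad\text{for every }i.$$
These inequalities imply (4.11), which allows all but one of them to fail. If the iterates stay in $\mathcal U(r')$, as is tacitly assumed in [14, (4.18)], our safeguard is never used and the two algorithms coincide.

Equality cannot be allowed in (4.11). Let $K$ be the circle of radius $r$ about the origin in the Euclidean plane, and let $O$ be the rotation through $\pi/(2N)$. Take $h_i=I$, $T_i\equiv\{0\}$ and $f_i(x,u)=(1-r'/r)Ox$. Then (i)–(iv) hold, with equality in (4.11). By (2.3), a solution would satisfy $x_i=\pm Ox_{i+1}$ for all $i$. This gives $x_1=\pm O^Nx_1$, which is impossible.

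**Remark 4.10.** In [14], both error sequences are assumed to tend to zero and to have finite variation. For a constant step $\alpha>0$ this implies (4.10), by Lemma 2.7 with $F^n=e^n+\tilde e^n/\alpha$.

For variable steps it does not, even if they are bounded away from zero. Let $e^n=0$ and $\tilde e^n=v/(n+1)$ with $0\ne v\in X^N$. Let $\alpha_n=1$ for even $n$ and $\alpha_n=1/2$ for odd $n$. For even $n$,
$$E^{n+2}-E^{n+1}=\frac{n}{2(n+1)(n+2)}\,v ,$$
so $E$ has infinite variation. By Theorem 4.8, convergence fails for some admissible data.
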